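# A short convergence proof for the nonmonotone adaptive trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Shi and Wang for their nonmonotone adaptive trust region method. The theorem says that the slope along the chosen descent directions has lower limit zero. The proof consists of one estimate for a single iteration and one passage to the upper limit. It assumes that the objective is continuously differentiable and bounded below, that its gradient is uniformly continuous on the initial level set, and that the model matrices are bounded. The memory may be unbounded, provided that each iterate eventually leaves it for good. With bounded memory, an angle condition and a lower bound on the model curvature, the whole gradient sequence tends to zero. If in addition the iterates tend to a point near which the Hessian is continuous and positive definite, they do so R-linearly.

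## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable $f$. Write $g=\nabla f$, and put $f_k=f(x_k)$ and $g_k=g(x_k)$ at an iterate $x_k$. Vectors carry the Euclidean norm and matrices the induced norm.

**LS.** A line search method moves along a direction $d_k$ with $g_k^Td_k<0$. The rate of descent per unit length is

$$\sigma_k=-\frac{g_k^Td_k}{\|d_k\|}\in(0,\|g_k\|].$$

Statements about $\sigma_k$ become statements about the gradient under the angle condition

$$\sigma_k\ge\tau\|g_k\|\quad\text{for all }k,\text{ with a fixed }\tau>0. \tag{2}$$

**TR.** A trust region method obtains a trial step from the subproblem

$$\min\left\{q_k(p)=f_k+g_k^Tp+\tfrac12p^TB_kp:\ \|p\|\le\Delta\right\}. \tag{3}$$

Shi and Guo [9] computed the radius $\Delta$ from a descent direction. Shi and Wang [10] combined this radius with the nonmonotone rule of Grippo, Lampariello and Lucidi [6], which had been carried over to trust regions in [3]. The rule compares a trial value with

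$$R_k=\max_{0\le j\le m(k)}f_{k-j}. \tag{4}$$

The main theorem of Shi and Wang [10, Theorem 3.1] is that $\liminf\sigma_k^2=0$. They prove it for $f$ bounded below, bounded matrices $B_k$, memory $m(k)\le M$, and a gradient that is Lipschitz on an open convex set containing the initial level set.

The difficulty is that $f_k$ need not decrease. We know of four earlier ways to deal with this for the rule (4).

- The proof in [10] follows Dai [2]. It cuts the iterations into blocks, proves by induction a decrease of the block maxima, and sums over the blocks.
- The argument of [6] shows that $R_k$ is nonincreasing and hence convergent. It then rewrites the acceptance test at the index preceding a maximizer in (4). Kamandi and Amini [7, Lemma 3.6 and Theorem 3.7] use it for a related adaptive trust region method. This is the shortest earlier argument known to us, and the closest to ours.
- Grapiglia and Sachs [5, Corollary 3.2] first show that $R_k-f_k\to0$, assuming a bounded level set, and then average the acceptance inequalities.
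- Ding, Tran and Vicente [4], working on direct search, construct a merit function with a different correction for each stored value.

In this paper we show that the main theorem needs none of these constructions. It is enough to take the upper limit on both sides of the acceptance test. The monotonicity of $R_k$ and the bound on the memory play no part, and the theorem holds without them.

The analysis of a single iteration is also shortened. One derivative evaluation proves both that backtracking stops and that the accepted step makes enough progress. The derivative is taken at a point of the level set, so no Lipschitz constant or convex neighborhood is needed.

The devices themselves are elementary and have been used elsewhere. Upper limits are a familiar tool for inequalities with delays, and our condition on the memory is the usual one for asynchronous iterations [1, Chapter 6]. Intersecting the graph of $f$ with a line of sufficient decrease is the standard way to show that Wolfe steps exist [8, Chapter 3]. No result from the literature is used in the proofs below.

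Section 2 states the method and analyzes one iteration. Section 3 proves global convergence. Section 4 treats the linear rate and the monotone case, and Section 5 contains some closing remarks.

## 2. The adaptive trust region method

Let $L_0=\{x: f(x)\le f_0\}$. We use the following assumptions.

**(A1)** $f$ is continuously differentiable and bounded below on $\mathbb R^n$.

**(A2)** $g$ is uniformly continuous on $L_0$.

**(A3)** There is a constant $\beta\ge1$ with $\|B_k\|\le\beta$ for all $k$.

All three follow from the hypotheses of [10, Theorem 3.1].

**Algorithm 2.1.**

**Step 0.** Fix $\mu,\rho\in(0,1)$, a point $x_0$ and a symmetric matrix $B_0$. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Pick an integer $m(k)\in[0,k]$ and a descent direction $d_k$, and put $u_k=d_k/\|d_k\|$.

**Step 2.1.** Put $b_k=u_k^TB_ku_k+i$, where $i$ is the least nonnegative integer that makes this number positive.

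**Step 2.2.** Try the radii $\Delta=\rho^j\sigma_k/b_k$ for $j=0,1,2,\dots$ in turn. For each, compute a solution $p$ of (3) and its predicted reduction $P=q_k(0)-q_k(p)$. Accept the first trial for which

$$f(x_k+p)\le R_k-\mu P. \tag{5}$$

Denote its radius by $\Delta_k$ and put $x_{k+1}=x_k+p$.

**Step 3.** Pick a symmetric matrix $B_{k+1}$, increase $k$ by one and return to Step 1.

This is the method of [10], written in terms of the radius $\Delta=\alpha\|d_k\|$ instead of the step size $\alpha$. There the matrices come from a quasi-Newton update, and $m(k)$ is at most $M$ and grows by at most one per iteration. We do not impose these restrictions.

The iterates do not depend on the length of $d_k$. We therefore read the statements of [10] in the scale-invariant form that its proofs use: the stationarity measure is $\sigma_k$, and the curvature $d_k^TB_kd_k$ is measured relative to $\|d_k\|^2$.

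If $i\ge1$ in Step 2.1, then $b_k\le1$ by minimality. Thus (A3) gives $b_k\le\beta$ in all cases. Every trial radius satisfies $b_k\Delta\le\sigma_k$, so the usual comparison with the feasible point $\Delta u_k$ gives

$$P\ge\sigma_k\Delta-\tfrac12b_k\Delta^2\ge\tfrac12\sigma_k\Delta>0. \tag{6}$$

In particular $f_{k+1}<R_k$, and by induction all iterates lie in $L_0$.

**Lemma 2.1.** *Assume (A1)–(A3). Then Step 2.2 terminates, and for every $\varepsilon>0$ there is a $c>0$, independent of $k$, such that*

$$\sigma_k\ge\varepsilon\quad\Longrightarrow\quad f_{k+1}\le R_k-c. \tag{7}$$

**Proof.** By (A2), there is a $\delta>0$ such that

$$\|g(y)-g(x)\|+\tfrac12\beta\delta<\tfrac12(1-\mu)\varepsilon\qquad\text{for }x,y\in L_0,\ \|y-x\|\le\delta. \tag{8}$$

Let $\sigma_k\ge\varepsilon$, and suppose that a trial with $\Delta\le\delta$ is rejected. Since $f_k\le R_k$, the function

$$\varphi(t)=f(x_k+tp)-f_k+\mu tP$$

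satisfies $\varphi(0)=0<\varphi(1)$. Let $t$ be its last zero in $[0,1]$. Then $\varphi'(t)\ge0$, and $y=x_k+tp$ lies in $L_0$ because $f(y)\le f_k$. But (6) and (8) give

$$\begin{aligned}\varphi'(t)&=(g(y)-g_k)^Tp-\tfrac12p^TB_kp-(1-\mu)P\\&\le\Delta\left(\|g(y)-g_k\|+\tfrac12\beta\delta-\tfrac12(1-\mu)\varepsilon\right)<0,\end{aligned}$$

a contradiction. So no radius $\Delta\le\delta$ is rejected. The first radius is at least $\varepsilon/\beta$, so Step 2.2 ends with $\Delta_k\ge\min\{\varepsilon/\beta,\rho\delta\}$. By (5) and (6), the implication (7) holds with

$$c=\tfrac12\mu\varepsilon\min\{\varepsilon/\beta,\rho\delta\}.\qquad\square \tag{9}$$

## 3. Global convergence

From now on, Algorithm 2.1 is assumed to generate an infinite sequence. Since $f$ is bounded below and $f_k\le f_0$, the number

$$\ell=\limsup_{k\to\infty}f_k$$

is finite. The next theorem contains [10, Theorem 3.1], because $m(k)\le M$ implies $k-m(k)\to\infty$.

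**Theorem 3.1.** *Assume (A1)–(A3) and $k-m(k)\to\infty$. Then*

$$\liminf_{k\to\infty}\left(\frac{g_k^Td_k}{\|d_k\|}\right)^2=0.$$

**Proof.** Otherwise Lemma 2.1 gives a $c>0$ such that, for all large $k$,

$$f_{k+1}+c\le R_k\le\sup_{j\ge k-m(k)}f_j.$$

The right side tends to $\ell$. Taking upper limits gives $\ell+c\le\ell$, which is impossible. $\square$

This completes the proof of the main theorem. The rest of the paper treats the accompanying results.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1 and the angle condition (2), $\liminf\|g_k\|=0$.*

**Proof.** We have $\|g_k\|\le\sigma_k/\tau$. $\square$

When the memory is bounded, the number $\ell$ also tells us where the small slopes occur.

**Lemma 3.1.** *Assume (A1)–(A3) and $m(k)\le M$ for all $k$. Then the set $K=\{k:f_{k+1}\ge\ell\}$ contains at least one of any $M+1$ consecutive indices, and $\sigma_k\to0$ along $K$.*

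**Proof.** By (5), the maximum of any $M+1$ consecutive values of $f_k$ bounds all later values. This maximum is therefore at least $\ell$, which proves the first claim.

For $k\in K$ we have

$$0<R_k-f_{k+1}\le\sup_{j\ge k-m(k)}f_j-\ell,$$

and the right side tends to zero. By (7), for each $\varepsilon>0$ only finitely many $k\in K$ have $\sigma_k\ge\varepsilon$. $\square$

We now obtain the stronger conclusion of [10, Theorem 3.2], again without Lipschitz continuity. As in [2, 10], the idea is to carry a small gradient forward over a bounded number of steps.

**Theorem 3.2.** *Assume (A1)–(A3), (2) and $m(k)\le M$ for all $k$. Suppose that $d_k^TB_kd_k\ge\lambda\|d_k\|^2$ for some $\lambda>0$ and all $k$. Then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** By Lemma 3.1 and (2), $g_k\to0$ along $K$. Moreover,

$$\|x_{k+1}-x_k\|\le\sigma_k/b_k\le\|g_k\|/\lambda. \tag{10}$$

By (A2), if the gradients tend to zero along an index set $J$, they also do so along $J+1$. Hence they tend to zero along each of $K,K+1,\dots,K+M$. These sets cover all $k\ge M$. $\square$

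The next example shows that the lower limit in Theorem 3.1 cannot be replaced by a limit. It uses the freedom to choose the bounded matrices $B_k$, which here are not quasi-Newton updates.

**Example 3.1.** Let $n=1$, $f(x)=x^2/2$, $d_k=-g_k$, $m(k)=\min\{k,1\}$ and $\mu\le3/4$. Put

$$x_{2j}=1+2^{-j},\qquad x_{2j+1}=-2^{-j-1},\qquad B_k=\frac{x_k}{x_k-x_{k+1}}\in(0,1).$$

The first trial step at $x_k$ is $-x_k/B_k=x_{k+1}-x_k$, with $P=\frac12|x_k|(|x_k|+|x_{k+1}|)$.

Write $a=x_{2j}$ and $h=2^{-j-1}$, so that $x_{2j+2}=a-h$ and $R_{2j}=R_{2j+1}=a^2/2$. The ratio $(R_k-f_{k+1})/P$ equals $1-h/a\ge3/4$ for $k=2j$, and $2-h/a$ for $k=2j+1$. So every first trial is accepted, and the algorithm generates this sequence.

Here $\sigma_{2j}\to1$ and $R_{2j+1}-f_{2j+1}\to1/2$. In particular, Theorem 3.1 as stated cannot be obtained by first proving $R_k-f_k\to0$.

## 4. Convergence rate

### 4.1. Linear convergence

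For the rate we add a local assumption.

**(A4)** $x_k\to x^*$, the function $f$ is twice continuously differentiable near $x^*$, and $\nabla^2f(x^*)$ is positive definite.

The proof of [10, Theorem 4.1] refers to the literature for its central step. A direct proof comes from bounding $f_{k+1}-f(x^*)$ by a multiple of $\|g_k\|^2$, as Zhang and Hager [11] do for their averaged rule.

**Theorem 4.1.** *Under (A4) and the assumptions of Theorem 3.2, $x_k\to x^*$ at least R-linearly.*

**Proof.** Theorem 3.2 gives $g(x^*)=0$. On a small ball around $x^*$, the gradient has a Lipschitz constant $L$, and the quantities $f(x)-f(x^*)$, $\|x-x^*\|^2$ and $\|g(x)\|^2$ are bounded by positive constant multiples of each other.

Trial radii are at most $\|g_k\|/\lambda$, so for large $k$ all trial segments lie in this ball. The proof of Lemma 2.1 uses (8) only on a trial segment. We may therefore take $\varepsilon=\sigma_k$ and $\delta=(1-\mu)\sigma_k/(2L+2\beta)$ in it. Put $e_k=f_k-f(x^*)$. For large $k$, (9) and (2) give

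$$e_{k+1}+\eta\|g_k\|^2\le\max_{0\le j\le M}e_{k-j},\qquad\eta=\frac{\mu(1-\mu)\rho\tau^2}{4(L+\beta)}.$$

By (10), $\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\|g_k\|/\lambda=O(\|g_k\|)$. Hence $0\le e_{k+1}\le C\|g_k\|^2$ for some $C>0$ and all large $k$. Define $\theta\in(0,1)$ by $\theta^{M+1}=C/(C+\eta)$. Then, for large $k$,

$$e_{k+1}\le\theta^{M+1}\max_{0\le j\le M}e_{k-j}.$$

Induction gives $e_k=O(\theta^k)$, and so $\|x_k-x^*\|=O(\theta^{k/2})$. $\square$

### 4.2. Convergence in the monotone case

The monotone method receives a separate proof in [10, Theorem 4.5]. Here it is a special case.

**Theorem 4.2.** *Assume (A1)–(A3) and $m(k)=0$ for all $k$. Then $g_k^Td_k/\|d_k\|\to0$.*

**Proof.** For $M=0$, the set $K$ of Lemma 3.1 contains every index. $\square$

## 5. Concluding remarks

Under (A1)–(A3), the theorem of Shi and Wang rests on two facts. A slope of at least $\varepsilon$ forces the next value a fixed amount below $R_k$. When $k-m(k)\to\infty$, a bounded sequence cannot stay a fixed amount below its own recent maxima.

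The subproblem need not be solved exactly. As suggested in [10, Section 6], it suffices that every trial step satisfy $P\ge\kappa\sigma_k\Delta$ and $\|p\|\le\gamma\Delta$ for fixed $\kappa,\gamma>0$. One replaces (8) by

$$\gamma\|g(y)-g(x)\|+\tfrac12\beta\gamma^2\delta<(1-\mu)\kappa\varepsilon\qquad\text{for }x,y\in L_0,\ \|y-x\|\le\gamma\delta.$$

The factor $\frac12$ in (9) becomes $\kappa$, and the bounds in (10) are multiplied by $\gamma$. The global convergence proofs are otherwise unchanged.

We have not revisited the superlinear and quadratic rates in [10]. They concern the local behavior of quasi-Newton and Newton steps, and the memory causes no difficulty there.
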